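\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\TS}{\textsc{TwoSum}}
\newcommand{\FTS}{\textsc{FastTwoSum}}
\newcommand{\TP}{\textsc{TwoProd}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uls}{\mathrm{uls}}
\newcommand{\dom}{\vartriangleright}
\newcommand{\gt}[1]{\mathsf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short correctness proof of branch-free fused multiply-add algorithms\\
for double-, triple-, and quad-word arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiword floating-point operations end with a normalization stage, which is hard to
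analyze when it may not branch. Kouya gave branch-free fused multiply-add (FMA)
algorithms for two, three, and four words and verified their normalization with an SMT
solver. We prove their guarantees by hand, for binary arithmetic of precision $p$ with
ties-to-even rounding, no underflow or overflow, and non-overlapping inputs. For
$p\ge4$, every FastTwoSum is error-free and the output is strongly non-overlapping.
After commuting gates are regrouped, this follows from one invariant, an induction on
the number of words, and a direct check of the first gate. At that gate the exponent
inequality originally asserted can fail, and we prove Dekker's weaker condition in its
place. For $p\ge8$ and $u=2^{-p}$, the errors are at most $14u^2$, $67u^3$, and
$358u^4$ times $|xy|+|c|$. The last constant refers to a stated choice of one summation
tree that the original description leaves open; $652u^4$ holds for every choice.
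\end{abstract}

%--------------------------------------%
\section{Introduction}\label{sec:intro}

A sum of $K$ floating-point words can carry about $K$ times the working precision.
For $K=2,3,4$ this gives double-word (DW), triple-word (TW), and quad-word (QW)
arithmetic. Each operation must return words that do not overlap, so that its result
can enter the next operation. On vector hardware it should do so with a fixed sequence
of instructions, however much cancellation occurs.

Zhang and Aiken introduced an SMT-based method, implemented in FPANVerifier, for
checking such sequences~\cite{ZA}. Kouya~\cite{Kouya} used it for algorithms that
compute $xy+c$ in $17$, $72$, and $176$ flops. His result has three parts: the \FTS{}
operations are valid, the output is non-overlapping, and the error is bounded by an
explicit multiple of $u^K(|xy|+|c|)$. The first two parts are established only by
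machine. The third also has a manual proof, which depends on the first. The QW
verification takes about $1.6$ hours on $20$ cores.

In this paper we prove all three parts without a computer, under the same arithmetic
model and input condition. The normalization is written in~\cite{Kouya} as $1$, $3$, or
$5$ passes from the leading word downwards. We read the same gates as sweeps going
upwards. The first sweeps are then Shewchuk's \textsc{Grow-Expansion}~\cite{Shewchuk},
which separates the nonzero bits of the words. No later gate destroys this separation,
so all later \FTS{} operations are justified at once. Moreover, either the second word
is now zero and drops out, or one more sweep fixes the leading word for good. In both
cases what remains is the same problem with one word fewer.

Two details of~\cite{Kouya} need care. First, the premise
$\mathrm{exponent}(a)\ge\mathrm{exponent}(b)$ is false at the first \FTS{} if it refers
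to normalized exponents. We give an example and prove that this gate is error-free
nevertheless. Second, one summation tree in QW is not specified. We fix a tree that
yields the leading coefficients of the manual bound in~\cite{Kouya}, and we recover the
machine-proved bounds for every tree.

Section~\ref{sec:algo} states the algorithms and the theorem and analyzes the
normalization. Section~\ref{sec:related} compares the argument with earlier work, and
Section~\ref{sec:concl} concludes. The error bound is proved in
Appendix~\ref{sec:error}.

%--------------------------------------%
\section{The DW, TW, and QW algorithms and their correctness}\label{sec:algo}

Throughout, $\fl$ is rounding to $p$ bits, to nearest with ties to even. The exponent
range is unbounded, which models the absence of underflow and overflow. We put
$u=2^{-p}$, $\theta=1+u$, and $a\oplus b=\fl(a+b)$. A $K$-word number
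$x=(x_0,\dots,x_{K-1})$ stands for the sum of its words. The inputs satisfy
\begin{equation}\label{eq:in}
|x_{k+1}|\le u|x_k|,\qquad |y_{k+1}|\le u|y_k|,\qquad |c_{k+1}|\le u|c_k|.
\end{equation}
We use the standard bounds $|\fl(t)-t|\le u|\fl(t)|$ and
$|\fl(t)-t|\le(u/\theta)|t|$~\cite{Knuth,JR}.

There are three error-free transformations (EFTs)~\cite{Knuth,Dekker}.
\TP{}$(a,b)$ returns $\fl(ab)$ and $ab-\fl(ab)$.
\TS{}$(a,b)$ returns $s=a\oplus b$ and the error $e=a+b-s$, which is a floating-point
number. \FTS{}$(a,b)$ returns $s$ and $\fl(b-\fl(s-a))$. It agrees with \TS{} under
Dekker's condition~\cite{Dekker,ROO}
\begin{equation}\label{eq:dekker}
b=0\quad\text{or}\quad a\in\ulp(b)\,\mathbb Z,
\qquad\text{where }\ulp(b)=2^{\lfloor\log_2|b|\rfloor-p+1}.
\end{equation}
The case $|a|\ge|b|$ is the textbook one. If $|a|<|b|$, scale so that $\ulp(b)=1$. Then
$a+b$ is an integer of magnitude below $2^{p+1}$, so $s-a$ is an integer of magnitude at
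most $|b|+1\le2^p$, and both subtractions are exact.

\subsection{The algorithms and the main theorem}\label{sec:statement}

We restate Algorithms 1--3 of~\cite{Kouya} in a common notation. Let
$P_{ij}=\fl(x_iy_j)$ and $E_{ij}=x_iy_j-P_{ij}$.

\paragraph{Accumulation.}
Level $k$ produces a word $w_k$ by adding the $P_{ij}$ with $i+j=k$, the $E_{ij}$ with
$i+j=k-1$, the word $c_k$, and the errors of the additions of level $k-1$, which \TS{}
supplies. With $\oplus$ associating to the left, the order is as follows.
\begin{align*}
&\text{all }K:& w_0&=P_{00}\oplus c_0 &&\text{(error $r$)}\\
&K=2:& w_1&=(P_{01}\oplus P_{10})\oplus(E_{00}\oplus c_1)\oplus r\\
&K\ge3:& w_1&=P_{01}\oplus P_{10}\oplus E_{00}\oplus c_1\oplus r
   &&\text{(errors $f_1,\dots,f_4$)}\\
&& \Pi&=(P_{02}\oplus P_{20}\oplus P_{11})\oplus(E_{01}\oplus E_{10})
   &&\text{(errors $g_1,\dots,g_4$)}\\
&K=3:& w_2&=\Pi\oplus c_2\oplus(f_1\oplus f_2\oplus f_3)\oplus f_4\\
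&K=4:& w_2&=\Pi\oplus c_2\oplus f_1\oplus f_2\oplus f_3\oplus f_4
   &&\text{(errors $g_5,\dots,g_9$)}\\
&& D&=(P_{03}\oplus P_{30})\oplus(P_{12}\oplus P_{21})\\
&& w_3&=(E_{02}\oplus E_{20})\oplus(E_{11}\oplus D)\oplus c_3\oplus T.
\end{align*}
In~\cite{Kouya}, $T$ is described only as a tree sum of $g_1,\dots,g_9$. The leading
coefficients $348$ and $44$ printed there are obtained with
\begin{equation}\label{eq:tree}
T=\bigl((g_1\oplus g_2)\oplus(g_3\oplus g_4)\bigr)\oplus
  \bigl((g_6\oplus g_7)\oplus(g_8\oplus g_9)\bigr)\oplus g_5 .
\end{equation}
We treat both this tree and an arbitrary one. Exchanging $x$ and $y$ only swaps the two
operands of some additions, so the result is symmetric in $x$ and $y$.

\paragraph{Normalization.}
\emph{Gate} $i$ replaces $(w_i,w_{i+1})$ by their rounded sum and its error. A
\emph{pass} applies gates $0,\dots,K-2$ in this order. The output $z$ is the vector $w$
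after passes $t=1,\dots,2K-3$. Gate $i$ of pass $t$ is implemented by \TS{} if
$2\le t+i\le K-1$, and by \FTS{} otherwise.

Write $a\dom b$ if $a\oplus b=a$. This holds exactly for the pairs that \TS{} can
return~\cite[Propositions 2 and 3]{ZA}, and it is the sense in which we use the
predicate \texttt{strongly\_dominates}. For $a\ne0$ it implies
$|b|\le\frac12\ulp(a)\le u|a|$. A vector is \emph{strongly non-overlapping} if
$w_i\dom w_{i+1}$ for all $i$.

\begin{theorem}\label{thm:main}
Let $K\in\{2,3,4\}$ and $p\ge4$, and let $x,y,c$ satisfy \eqref{eq:in}.
\begin{enumerate}
\item[(a)] Every \FTS{}$(a,b)$ satisfies \eqref{eq:dekker} and is therefore error-free.
Except possibly at the first gate of the first pass, $a=0$ or $|a|>|b|$.
\item[(b)] The output $z$ is strongly non-overlapping.
\item[(c)] With $\alpha_K,\beta_K$ from Table~\ref{tab:bounds},
\[
|z-(xy+c)|\le u^K\bigl(\alpha_K|x_0y_0|+\beta_K|c_0|\bigr).
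\]
For $p\ge8$ the input-relative and anchor-relative bounds of that table hold.
\end{enumerate}
The displayed inequality also holds for $p=2,3$ whenever all the EFTs are exact.
\end{theorem}

\begin{table}[htb]\centering
\caption{Error constants ($\theta=1+u$). The integer columns on the right are for
$p\ge8$. Input-relative constants multiply $u^K(|xy|+|c|)$, and anchor-relative ones
multiply $u^K\max(|P_{00}|,|c_0|)$. The last column gives leading terms.}
\label{tab:bounds}
\small
\begin{tabular}{lll rrr rr}
\toprule
&&&\multicolumn{3}{c}{input-relative}&\multicolumn{2}{c}{anchor-relative}\\
\cmidrule(lr){4-6}\cmidrule(lr){7-8}
type&$\alpha_K$&$\beta_K$&here&manual~\cite{Kouya}&SMT~\cite{Kouya}&here&SMT~\cite{Kouya}\\
\midrule
DW&$13\theta$&$4$&14&14&35&18&34\\
TW&$65\theta^3$&$8$&67&67&187&75&184\\
QW, tree \eqref{eq:tree}&$348\theta^5$&$44\theta^3$&358&360&822&401&812\\
QW, any tree&$619\theta^{11}$&$83\theta^9$&652&&&735&\\
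\bottomrule
\end{tabular}
\end{table}

\subsection{Structure of the normalization: sweeps and an invariant}\label{sec:inv}

We analyze the network in which every gate is a \TS{}. Once the conditions in (a) are
checked for it, the actual algorithm computes the same values, gate by gate.

We write sequences of gates as strings of digits, executed from left to right. Gates
$\gt0$ and $\gt2$ act on disjoint pairs and commute. The three normalizations are
therefore
\begin{equation}\label{eq:regroup}
\begin{aligned}
\gt0&=R_2, & R_2&:=\gt0,\\
(\gt{01})^3&=\gt0\cdot R_3, & R_3&:=\gt{10}\cdot\gt{10}\cdot\gt1,\\
(\gt{012})^5&=\gt0\cdot\gt{10}\cdot R_4,\qquad &
R_4&:=\gt{210}\cdot\gt{210}\cdot\gt{210}\cdot\gt{21}\cdot\gt2 .
\end{aligned}
\end{equation}
We call the blocks between the dots \emph{sweeps}. The $m$th sweep of the whole
normalization consists of the gates with $t+i=m$.

Let $\uls(a)$ be the weight of the lowest nonzero bit of $a$, with $\uls(0)=\infty$.
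Write $a\gg b$ if $2|b|<\uls(a)$. Following Shewchuk, call $w$ \emph{nonadjacent} if
$w_i\gg w_j$ whenever $i<j$. Zeros may occur anywhere in such a vector.

\begin{lemma}\label{lem:gate}
Let $s=a\oplus b$ and $e=a+b-s$.
\begin{enumerate}
\item[(i)] $|e|\le|a|$, $s\dom e$, and $s\gg e$.
\item[(ii)] $\min(\uls(s),\uls(e))\ge\min(\uls(a),\uls(b))$.
\item[(iii)] If $a\ne0$ and $a\gg b$, then $s$ has the sign of $a$, $|s|\le2|a|$, and
$|s|<h$ for every power of two $h>|a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The floating-point number $b$ lies at distance $|a|$ from $a+b$, so $|e|\le|a|$.
Also $s\oplus e=\fl(a+b)=s$. If $s\ne0$, then $2|e|\le\ulp(s)\le\uls(s)$. Equality on
the left means a tie; then $s$ has an even significand and the right inequality is
strict.

(ii) Addition, subtraction, and rounding all map multiples of a power of two to
multiples of that power.

(iii) The first two claims follow from $|b|<|a|/2$, and they give the third if
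$|a|<h/2$. If $h/2\le|a|<h$, then $\uls(a)\ge uh$ and $|a|\le h-\uls(a)$. Hence
$|a+b|<h-uh/2$, which is the midpoint between $h$ and its predecessor.
\end{proof}

\begin{lemma}\label{lem:inv}
\begin{enumerate}
\item[(i)] Every gate maps a nonadjacent vector to a nonadjacent vector.
\item[(ii)] If $(w_0,\dots,w_{m-1})$ is nonadjacent and $w_m$ is arbitrary, then gates
$m-1,\dots,0$ make $(w_0,\dots,w_m)$ nonadjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the gate map $(a,b)$ to $(s,e)$. If $a=0$, it only moves a zero. Otherwise we
use Lemma~\ref{lem:gate}. Part (i) gives $s\gg e$, and part (ii) preserves the relations
to later words. For an earlier word $w_j\ne0$, put $h=\uls(w_j)/2$. Then
$|e|\le|a|<h$, and $|s|<h$ by part (iii).

(ii) Gate $m-1$ produces $(s,e)$ with $s\gg e$ and $|e|\le|w_{m-1}|$. So each of
$w_0,\dots,w_{m-2},s$ is $\gg e$. The remaining gates act on these $m$ words and keep
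them $\gg e$ by Lemma~\ref{lem:gate}(ii). By induction on $m$ they also make them
nonadjacent.
\end{proof}

\subsection{Validity of the FastTwoSum gates}\label{sec:fts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:inv}, the first $K-1$ sweeps make $w$ nonadjacent, and it stays so.
Thus the operands $(a,b)$ of every gate with $t+i\ge K$ satisfy $a\gg b$. This gives
$a=0$ or $|a|>|b|$, and hence \eqref{eq:dekker}.

Only the first gate remains, and we may assume $w_1\ne0$. Put
$N=\max(|P_{00}|,|c_0|)$. We have $|P_{01}|,|P_{10}|\le u|P_{00}|$ by \eqref{eq:in} and
monotonicity of rounding. Also $|E_{00}|,|c_1|\le uN$ and $|r|\le2uN$. Four additions
produce $w_1$, so for $p\ge4$
\[
|w_1|\le6u\theta^4N\le N/2 .
\]
If $|P_{00}|$ and $|c_0|$ are both at least $N/2$, they are multiples of $\ulp(N/2)$,
and so is $w_0$. Otherwise $|w_0|\ge N/2$, and again $w_0$ is a multiple of
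$\ulp(N/2)$. In either case it is a multiple of $\ulp(w_1)$.
\end{proof}

The exception in (a) is necessary. The strongly non-overlapping inputs with
$x_0=y_0=1$, $x_1=y_1=u$, $c_0=u-1$, and all other words zero give $w_0=u$ and $w_1=2u$.
Here the normalized exponent of $w_0$ is less than that of $w_1$. The exponent premise
of~\cite{Kouya} must therefore be read as in Dekker's theorem, where significands need
not be normalized. That reading is \eqref{eq:dekker}.

\subsection{Non-overlapping output}\label{sec:out}

By Lemma~\ref{lem:inv}(ii), the gates preceding $R_K$ in \eqref{eq:regroup} make the
first $K-1$ words nonadjacent. Theorem~\ref{thm:main}(b) thus follows from the next
proposition.

\begin{proposition}\label{prop:norm}
Let $K\in\{2,3,4\}$ and $p\ge3$. If $(w_0,\dots,w_{K-2})$ is nonadjacent, then $R_K$
makes $(w_0,\dots,w_{K-1})$ strongly non-overlapping.
\end{proposition}

\begin{proof}
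The case $K=2$ is Lemma~\ref{lem:gate}(i). Let $K\ge3$, assume the result for $K-1$,
and let $w$ denote the vector after the first sweep of $R_K$. Then $w_0\dom w_1$. By
Lemma~\ref{lem:inv}, this vector and all later ones are nonadjacent.

\smallskip\noindent\emph{Case 1: $w_1=0$.}
A gate maps both $(0,b)$ and $(b,0)$ to $(b,0)$. The remaining gates are
\[
\underline{\gt1}\gt0\cdot\underline{\gt1}\quad(K=3),\qquad
\gt2\underline{\gt1}\gt0\cdot\underline{\gt2}\gt{10}\cdot\underline{\gt2}\gt1\cdot
\underline{\gt2}\quad(K=4).
\]
The underlined gates carry this zero to the last position and keep it there. The others
act on the other $K-1$ words as $R_{K-1}$. (For $K=4$, the initial $\gt2$ joins the
second and third of these words.) The induction hypothesis finishes this case.

\smallskip\noindent\emph{Case 2: $w_1\ne0$.}
Put $w_3=0$ if $K=3$. The next sweep computes
\[
(s_2,e_3)=\TS(w_2,w_3),\quad (s_1,e_2)=\TS(w_1,s_2),\quad (s_0,e_1)=\TS(w_0,s_1)
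\]
and leaves $(s_0,e_1,e_2,e_3)$. If $s_1=w_1$, this vector is $(w_0,w_1,s_2,e_3)$ with
$w_0\dom w_1\dom s_2\dom e_3$. No gate changes it, and we are done.

Suppose $s_1\ne w_1$. We show that the leading word remains $s_0$. Since
$w_0\dom w_1\ne0$, we have $w_0\ne0$. Let $2h$ be the length of the gap from $w_0$ to
the next floating-point number in the direction of the sign of $w_1$. Then $h$ is a
power of two and $|w_1|\le h$. By Lemma~\ref{lem:gate}(iii), $s_1$ has the sign of $w_1$
and $|s_1|\le2h$. Moreover $|s_1|\ne h$: the same lemma gives this if $|w_1|<h$, and
$s_1\ne w_1$ gives it if $|w_1|=h$. So $w_0+s_1$ lies in the closed gap and is not its
midpoint.

Consequently $s_0$ is an endpoint of this gap, and $e_1$ lies in the \emph{open}
interval $J=(-h_-,h_+)$, where $2h_-$ and $2h_+$ are the lengths of the gaps below and
above $s_0$. Both $h_\pm$ are powers of two and at least $h/2$. As
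$|s_2|\le|w_1|\le h$ and $|s_1|\le2h$, we also have $|e_2|,|e_3|\le2uh<h/2$. Thus
$e_1,e_2,e_3\in J$, and in particular
\begin{quote}
the leading word is $s_0$, and the first nonzero word after it, if any, lies in $J$.
\end{quote}
Every gate preserves this property. Gate $\gt0$ changes nothing, because its second
operand lies in $J$. Any other gate can alter the value of that first nonzero word $a$
only by replacing it with $a\oplus b$, where $a\gg b$. By Lemma~\ref{lem:gate}(iii) the
new value is nonzero and lies in $J$.

Hence the leading pair satisfies $\dom$ at the end, and the later gates $\gt0$ can be
deleted. What is left is $\gt1$ for $K=3$ and $\gt{21}\cdot\gt{21}\cdot\gt2$ for $K=4$.
This is $R_{K-1}$ on the last $K-1$ words, and the induction hypothesis applies.
\end{proof}

Condition \eqref{eq:in} was not used here. For $p\ge3$ and $K=2,3,4$, therefore,
$2K-3$ passes of \TS{} make \emph{any} $K$ words strongly non-overlapping. In
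particular, the div/sqrt-safe variants of~\cite{Kouya}, which normalize with \TS{} only,
have strongly non-overlapping output even when their inputs overlap.

%--------------------------------------%
\section{Related work}\label{sec:related}

\subsection{Zhang--Aiken and Kouya: verification by SMT}
The method of~\cite{ZA} describes each word by its sign, its exponent, and its leading
and trailing runs of bits. It constrains each gate by more than seventy lemmas,
themselves checked by SMT solvers. Kouya~\cite{Kouya} applies it to each network and
queries the \FTS{} premises and the output pairs individually.
Sections~\ref{sec:inv}--\ref{sec:out} replace these queries and lemmas. They also
explain the placement of the gates that was found with the verifier: \TS{} occurs only
in the sweeps that establish nonadjacency.

Our error analysis starts from the same decomposition as the manual proof
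in~\cite{Kouya}. That proof adds bounds for $7$, $15$, and $26$ discarded quantities and
reaches polynomials of degree up to $13$. We bound each summation tree at once from the
depths of its leaves. A later paper of Kouya~\cite{KouyaPair} studies a related
branch-free renormalization, whose non-overlapping property it examines experimentally.

\subsection{Priest, Shewchuk, and Yang: sweeps on expansions}
Lemma~\ref{lem:inv}(ii) is the nonadjacent case of Shewchuk's theorem on
\textsc{Grow-Expansion}~\cite[Theorem 10]{Shewchuk}, which builds on
Priest~\cite{Priest}. Parts (i) and (ii) of Lemma~\ref{lem:gate} are also standard. We
included their proofs for completeness. The regrouping \eqref{eq:regroup} is the one
that identifies the bubble-sort and insertion-sort networks~\cite[\S5.3.4]{Knuth3}, and
the analogy with sorting networks is pointed out in~\cite{ZA}.

The closest manual analysis we know is that of Yang~\cite{Yang26}. It shows that upward
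sweeps preserve the non-strict form of nonadjacency and may use \FTS{} on such vectors.
Under a mild further hypothesis, it obtains $|z_{i+1}|\le\ulp(z_i)$ from successively
shorter sweeps. This is weaker than $z_i\dom z_{i+1}$ and does not imply \eqref{eq:in}.
The step added here is Proposition~\ref{prop:norm}, which handles ties and zeros within
the number of gates that the FMA provides.

\subsection{Yang et al.: FastTwoSum after cancellation}
Yang et al.~\cite{Yang24} use condition \eqref{eq:dekker} to justify the final \FTS{} of
double-word addition when the leading words cancel; see also Stloukal and
J\'ez\'equel~\cite{SJ}. Our treatment of the first gate applies their idea to
$P_{00}\oplus c_0$.

%--------------------------------------%
\section{Conclusions and future work}\label{sec:concl}

For non-overlapping inputs and $p\ge4$, we have shown by hand that the DW, TW, and QW
FMAs use \FTS{} without error and return strongly non-overlapping results. The error
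bounds are at least as strong as those of~\cite{Kouya}, with the tree \eqref{eq:tree}
assumed for the sharper QW constant. The reference ``Exact FMA'' of that paper is a
different algorithm and was not considered.

It is natural to ask whether $2K-3$ passes suffice for $K\ge5$. Our proof does not
decide this: when $s_1=w_1$ in Case~2, it relies on there being at most two words after
$w_1$. We have also not shown that the numbers of passes are minimal.

\appendix
%--------------------------------------%
\section{Proof of the error bound}\label{sec:error}

We prove Theorem~\ref{thm:main}(c) for any $p\ge2$, assuming that the EFTs are exact.
For $p\ge4$ this assumption holds by part (a).

\subsection{Notation and summation trees}
Put $M=|x_0y_0|$ and $C=|c_0|$. Each level is a binary tree of additions. For a leaf $a$
of level $k$, write $\bar a=|a|/u^k$. By \eqref{eq:in}, $|x_iy_j|\le u^{i+j}M$, and so
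\begin{equation}\label{eq:leaves}
\bar P_{ij}\le\theta M,\qquad \bar E_{ij}\le M,\qquad \bar c_k\le C .
\end{equation}
The next lemma is the usual analysis of summation~\cite[Chapter 4]{Higham}, carried out
with the sharp rounding constant $u/\theta$. The \emph{depth} $d(a)$ of a leaf is the
number of additions it passes through. Set
\[
(\gamma_1,\dots,\gamma_7)=(1,\,2,\,3,\,4\theta,\,5\theta,\,6\theta^2,\,7\theta^2),
\qquad \gamma_d=d\,\theta^{d-2}\ \text{ for other }d.
\]

\begin{lemma}\label{lem:tree}
In a floating-point summation tree the following hold.
\begin{enumerate}
\item[(i)] The error of one addition has magnitude at most $u\sum_a\theta^{j(a)-2}|a|$.
The sum runs over the leaves below that addition, which is the $j(a)$th on the path
from $a$.
\item[(ii)] The magnitudes of all the errors total at most $u\sum_a\gamma_{d(a)}|a|$.
If one addition is omitted both from this total and from the depths, the bound holds
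with an extra factor $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=u/\theta$, so that $1+v\le\theta=(1-v)^{-1}$. Each rounding enlarges a magnitude
by a factor of at most $1+v$. The error of an addition is therefore at most
$v\sum_a(1+v)^{j(a)-1}|a|$, which gives (i).

Summed over all additions, the coefficient of a leaf of depth $d$ is
$u\,d\,\mu_d/\theta$, where $\mu_d$ is the mean of $1,1+v,\dots,(1+v)^{d-1}$. This mean
increases with $d$ and is at most $\theta^{d-1}$. Furthermore,
\begin{gather*}
\mu_3=1+v+\tfrac13v^2,\qquad \mu_5=1+2v+2v^2+v^3+\tfrac15v^4,\\
\mu_7=1+3v+5v^2+5v^3+3v^4+v^5+\tfrac17v^6
\end{gather*}
are at most $\theta$, $\theta^2$, $\theta^3$, by termwise comparison with the series of
$(1-v)^{-n}$. So $d\mu_d/\theta\le\gamma_d$. Omitting one addition lowers each $j(a)$ by
at most one, which costs a factor of at most $\theta$.
\end{proof}

\subsection{Decomposition of the error}
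The normalization preserves the sum of the words, and every level except the last hands
its errors to the next. Hence
\[
xy+c-z=\sum_{i+j=K-1}E_{ij}+\sum_{i+j\ge K}x_iy_j
       +\sum(\text{errors of level }K-1).
\]
For $K=2,3,4$ the first two sums together are at most $u^KM$ times $3$, $5+u$, and
$7+2u+u^2$ in magnitude. Let $u^KL_K$ be the total magnitude of the errors of the last
level. Then
\begin{equation}\label{eq:decomp}
|z-(xy+c)|\le u^K\bigl((2K-1)\theta M+L_K\bigr).
\end{equation}

\subsection{Component form and relative forms}
Lemma~\ref{lem:tree}(i) and \eqref{eq:leaves} give
\begin{gather*}
\bar r\le M+C,\qquad \bar f_1\le2M,\qquad \bar f_2\le3\theta M,\\
\bar f_3\le3\theta^2M+C,\qquad \bar f_4\le4\theta^3M+2C,\qquad
\bar g_5\le5\theta^3M+C .
\end{gather*}
Now apply Lemma~\ref{lem:tree}(ii), reading the depths from
Section~\ref{sec:statement} and bounding every $\bar P_{ij}$ and $\bar E_{ij}$ by
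$\theta M$. In DW, $r$ has depth $1$ and the other four leaves have depth $3$. In
level $2$ of TW, $P_{02},P_{20}$ have depth $6$, the other three product terms have
depth $5$, and $c_2,f_1,\dots,f_4$ have depths $3,4,4,3,1$. Thus
\begin{align*}
L_2&\le3(3\theta M+C)+\bar r\le10\theta M+4C,\\
L_3&\le(2\gamma_6+3\gamma_5)\theta M+3C+\gamma_4(\bar f_1+\bar f_2)+3\bar f_3+\bar f_4\\
   &\le(12+15+20+9+4)\theta^3M+(3+3+2)C=60\theta^3M+8C .
\end{align*}
In level $2$ of QW, omit the addition of $c_2$, whose error is $g_5$. The product terms
then have depths $7$ and $6$, and $c_2,f_1,\dots,f_4$ have depths $4,4,3,2,1$. So
$H=\sum_{i\ne5}\bar g_i$ satisfies
\begin{align*}
H&\le\theta\bigl[(2\gamma_7+3\gamma_6)\theta M+\gamma_4(C+\bar f_1)
      +3\bar f_2+2\bar f_3+\bar f_4\bigr]\\
 &\le(14+18+8+9+6+4)\theta^4M+(4+2+2)\theta^2C=59\theta^4M+8\theta^2C .
\end{align*}
In level $3$, the four $P_{ij}$ have depth $6$, the three $E_{ij}$ have depth $4$, and
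$c_3$ has depth $2$. Together they contribute at most $36\theta^3M+2C$. With the tree
\eqref{eq:tree}, $g_5$ has depth $2$ and the other $g_i$ have depth $5$. With any tree,
all $g_i$ have depth at most $9$. In these two cases, respectively,
\begin{align*}
L_4&\le36\theta^3M+2C+2\bar g_5+5\theta H\le341\theta^5M+44\theta^3C,\\
L_4&\le36\theta^3M+2C+9\theta^7(\bar g_5+H)\le612\theta^{11}M+83\theta^9C .
\end{align*}
Substitution in \eqref{eq:decomp} gives the coefficients $\alpha_K,\beta_K$ of
Table~\ref{tab:bounds}.

For the relative forms, let $S=u+\dots+u^{K-1}$. By \eqref{eq:in},
$|xy|\ge(1-S)^2M$ and $|c|\ge(1-S)C$. Also $M\le\theta|P_{00}|$ and
$\beta_K\le\alpha_K$. The input-relative constant is therefore at most
$\alpha_K/(1-S)^2$, and the anchor-relative constant is at most
$\theta\alpha_K+\beta_K$. For $p\ge8$ we have $\theta\le257/256$ and $S\le1/255$, and
rounding up gives the entries of the table. This completes the proof of
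Theorem~\ref{thm:main}.\qed

\medskip
As polynomials in $u$, the $\alpha_K,\beta_K$ in the first three rows of
Table~\ref{tab:bounds} are coefficientwise at most the $A_K(u),B_K(u)$
of~\cite[Appendix A]{Kouya}. They therefore also give the component bounds stated
there, and the resulting input-relative bounds at low precision.

\end{document}
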